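# Tight Rates for Heterogeneous Federated Variational Inequalities Without Drift Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Kale (2026) analyzed Local Extra SGD (LESGD) for federated monotone variational inequalities (VIs). For clients with heterogeneity $\xi$ and $R$ communication rounds, their bound contains a term $\xi/\sqrt R$, which they suggested is inherent to VIs. We prove that this is so for local methods without drift correction. No server optimizer and no number of local gradient or exact proximal steps achieves error below $\widetilde\Omega(\min\{1/R,\ \xi/\sqrt R\})$, even when the clients differ only by constant vectors. The same class of methods attains $O(\xi/R)$ in convex minimization, and dual correction attains $O(\xi/R)$ for VIs. We also determine the worst-case rate of LESGD up to universal constants. The term $\xi/\sqrt R$ is tight on two-dimensional saddle problems. The other two heterogeneity terms in the known bound can be removed, and so can the $\sqrt K$ loss in the number $K$ of local steps.

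## 1 Introduction

In federated optimization, $M$ clients work on a common problem, synchronize $R$ times, and take $K$ local steps between synchronizations. The basic method for convex minimization is Local SGD (LSGD). Suppose that the stochastic gradients have variance $\sigma^2$ and that each client's gradient is within $\xi$ of the average gradient. With smoothness and radius normalized to one, the error of LSGD is (Woodworth et al., 2020b)

$$O\left(\frac1{KR}+\frac{\sigma}{\sqrt{MKR}}+\frac{\sigma^{2/3}}{K^{1/3}R^{2/3}}+\frac{\xi^{2/3}}{R^{2/3}}\right).\tag{1}$$

Monotone variational inequalities extend convex minimization to saddle problems and games. The counterpart of LSGD is LESGD, for which Wang and Kale (2026) proved the bound

$$O\left(\frac1{\sqrt KR}+\frac{\sigma}{\sqrt{MKR}}+\frac{\sigma^{2/3}}{K^{1/3}R^{2/3}}+\frac{\xi^{2/3}}{R^{2/3}}+\frac{\sqrt{\xi\sigma}}{K^{1/4}\sqrt R}+\frac{\xi}{\sqrt R}\right).\tag{2}$$

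They trace the first term to the expansiveness of the extragradient map. For homogeneous clients they design two proximal methods, LIPPAX and SLIPPAX, which avoid this term at the price of a logarithm and a boundedness assumption. They attribute the last two terms to an inherent difficulty of VIs (their Appendix H). Neither explanation comes with a lower bound on the error.

**Table 1.** Rates for heterogeneous problems, with $S=\sigma/\sqrt{MKR}$. The last three rows assume exact oracles and unrestricted local work.

| Problem | Method | Reference | Bound |
|---|---|---|---|
| VI | LESGD | Wang and Kale (2026) | (2) |
| VI | LESGD | Theorems 3 and 4 | $\Theta\big(\frac1{KR}+S+\min\{\frac{\sigma}{\sqrt{KR}},\frac{\sigma^{2/3}}{K^{1/3}R^{2/3}}\}+\frac{\xi}{\sqrt R}\big)$ |
| VI | best uncorrected method | Theorem 1, Corollary 5 | $\widetilde\Theta(\min\{1/R,\ \xi/\sqrt R\})$ |
| Minimization | an uncorrected method | Proposition 2(a) | $O(\xi/R)$ |
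| VI | dual correction | Proposition 2(b) | $O(\xi/R)$ |

In this paper we determine how far (2) can be improved. More specifically:

- **A lower bound for uncorrected methods.** We consider a class that contains LESGD, LIPPAX, LSGD and FedProx, each combined with an arbitrary server optimizer. Every method in it has error $\widetilde\Omega(\min\{1/R,\xi/\sqrt R\})$ (Theorem 1). This is tight up to a logarithm. It fails for minimization (Proposition 2), so the difficulty is specific to VIs.
- **The exact rate of LESGD.** We prove matching upper and lower bounds in all parameters (Theorems 3 and 4). For $\xi=0$, LESGD itself attains (1), with no logarithm and no boundedness assumption. This answers the first open question of Wang and Kale. For constant $\xi$, its error is of order at least $R^{-1/2}$, so it cannot attain (1).

The main new ingredient is a bounded, co-coercive operator whose value is the equilibrium of a non-symmetric game on a simplex. The simplex is a budget shared between a hard chain of coordinates and one drift direction. A client that moves far enough to make progress along the chain also drifts far enough to use up the budget, and then learns nothing about the unexplored part of the chain.

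## 2 Related Work

**Federated Variational Inequalities.** Local extragradient was analyzed by Beznosikov et al. (2022) and Wang and Kale (2026). Dvinskikh et al. (2026) found its rate for homogeneous affine operators. Novoselov et al. (2026) found the minimax rate for homogeneous monotone operators up to a factor $\log(2M)$. Neither of the last two results involves heterogeneity. Communication lower bounds are known for saddle problems with arbitrary clients (Beznosikov et al., 2020) and with similar Jacobians (Beznosikov et al., 2021). In Theorem 1, the clients' Jacobians are identical.

**Lower Bounds for Local Methods.** Lower bounds for LSGD appear in Karimireddy et al. (2020), Woodworth et al. (2020a,b), Glasgow et al. (2022) and Patel et al. (2024). Our noise example in Theorem 4 follows the idea, used by Woodworth et al. and Glasgow et al., that a kink converts noise into bias. Charles and Konečný (2021) describe local methods through weights on local gradients, as we do, and study quadratics. Our chain is a non-symmetric relative of the maximum of shifted coordinates used by Nemirovski (1994). We embed it with the standard resisting-oracle and random-rotation arguments (Nemirovski and Yudin, 1983; Woodworth and Srebro, 2016).

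**Operator Splitting.** Ryu (2020) and Malitsky and Tam (2023) show that frugal resolvent splittings of many operators need auxiliary variables to have the correct fixed points. Theorem 1 is a quantitative result of a similar kind, and it allows time-varying methods and an unrestricted server memory.

## 3 Preliminaries

**Definition 1 (Instance).** An instance consists of operators $V_1,\dots,V_M:\mathbb R^d\to\mathbb R^d$, with average $V$, such that for all $m,z,z'$,

$$\langle V_m(z)-V_m(z'),z-z'\rangle\ge0,\qquad \|V_m(z)-V_m(z')\|\le L\|z-z'\|,\qquad\|V_m(z)-V(z)\|\le\xi .$$

The operator $V$ has a zero of norm at most $D$. Client $m$ has an unbiased oracle $\widetilde V_m$ of variance at most $\sigma^2$, with independent randomness in all calls.

The error of a point is the restricted gap

$$\operatorname{err}(x)=\sup_{\|z\|\le D}\langle V(z),x-z\rangle .$$

Since $V$ has a zero in the ball, $\operatorname{err}\ge0$ and $\operatorname{err}(0)\le2LD^2$. Throughout, $c$ and $C$ denote positive universal constants.

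We use LESGD in the form given by Wang and Kale. Let $T=KR$ and $z_0^m=0$. For $t=1,\dots,T$,

$$x_t^m=z_{t-1}^m-\eta\widetilde V_m(z_{t-1}^m),\qquad z_t^m=z_{t-1}^m-\eta\widetilde V_m(x_t^m).$$

When $K$ divides $t$, each of the two right-hand sides is replaced by its average over the clients. The output is $x_o=\frac1{MT}\sum_{m,t}x_t^m$.

## 4 Lower Bounds for Uncorrected Local Methods

Section 4.1 defines the class of methods and states the lower bound. Section 4.2 shows that the bound fails for minimization and for corrected methods.

### 4.1 The Lower Bound

**Definition 2 (Uncorrected method).** In each of $R$ rounds, the server announces base points $b_1,\dots,b_K\in\mathbb R^d$ and weights $\beta_{kj}$, $j\le k$, with $\beta_{kk}\ge0$. Client $m$ computes the queries

$$q_k^m=b_k-\sum_{j\le k}\beta_{kj}\widetilde V_m(q_j^m),\qquad k=1,\dots,K.\tag{3}$$

The server receives all $K$ averages $\frac1M\sum_m\widetilde V_m(q_k^m)$. Its announcements and its output $\hat x$ are arbitrary functions of what it has received. The method is *$\Gamma$-uncorrected* if always

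$$\sum_j|\beta_{kj}|\le\Gamma\,\Big|\sum_j\beta_{kj}\Big|\qquad\text{for every }k.\tag{4}$$

A positive $\beta_{kk}$ is an exact proximal step. We allow it when the oracle is exact, in which case monotonicity makes (3) uniquely solvable.

Nonnegative weights give $\Gamma=1$. This covers LSGD, LESGD, LIPPAX, FedProx and local momentum, with any step-size schedules. It also covers SLIPPAX, which coincides with LIPPAX when $\sigma=0$. The server may use momentum, adaptive steps, anchoring or cutting planes. LESGD occupies two rounds of Definition 2 per synchronization, which affects only constants. What (4) excludes is drift correction, where a client subtracts a stored value of its own operator and the weights sum to zero.

We also consider *sampled clients*. In that model, every round uses $M$ fresh independent draws from a population of operators with mean $V$, each satisfying the conditions of Definition 1. The server may announce different data to each client, and it sees every individual answer.

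The proof of the following theorem is given in Appendix A.

**Theorem 1.** *Let $\Gamma\ge1$, let $K$ be arbitrary, and put*

$$N=2R\lceil2\log_2(16R)\rceil,\qquad \varepsilon_0=\frac1{20}\min\left\{\frac{LD^2}{2N},\ \frac{\xi D}{8\Gamma\sqrt N}\right\}.$$

*(a) Let $M$ be even and $d\ge N+KR+2$. Every deterministic $\Gamma$-uncorrected method has an instance on which $\operatorname{err}(\hat x)\ge\varepsilon_0$.*

*(b) With sampled clients, consider any randomized $\Gamma$-uncorrected method whose base points and output have norm at most $HD$, where $H\ge1$. If $d\ge CH^2N^3\log(MKN)$, it has an instance on which $\mathbb E\operatorname{err}(\hat x)\ge\varepsilon_0$.*

*In both cases the oracle is exact, each $V_m$ is bounded and co-coercive, and $V_m-V$ is a constant vector.*

For $\Gamma=1$ the bound is

$$\Omega\left(\min\left\{\frac{LD^2}{R\log 2R},\ \frac{\xi D}{\sqrt{R\log 2R}}\right\}\right).$$

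It does not improve with $K$ or $M$. Wang and Kale obtain faster homogeneous rates from boundedness and from co-coercivity. Neither assumption removes this term.

### 4.2 Minimization and Dual Correction

The next proposition applies known methods. Part (a) is accelerated proximal averaging (cf. Yu, 2013). Part (b) is the partial inverse method of Spingarn (1983), with the usual ergodic analysis. We include the short proofs in Appendix B because the dependence on $\xi$ matters for the comparison.

**Proposition 2.** *Suppose that the oracle is exact and that each client takes one exact proximal step per round.*

*(a) If every $V_m$ is the gradient of a convex function and $R\ge2$, a deterministic $1$-uncorrected method has error at most $2\xi D/R$.*

*(b) For general monotone $V_m$, a method that stores one dual vector per client has error at most $\xi D/R$.*

Thus $O(\xi D/\varepsilon)$ rounds suffice to reach error $\varepsilon$ in minimization, even without correction. For VIs with $L\varepsilon\ge\xi^2$, uncorrected methods need $\widetilde\Omega((\xi D/\varepsilon)^2)$ rounds, and correction gives a quadratic saving.

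## 5 Tight Rates for LESGD

Define

$$\mathcal E=\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{MKR}}+\min\left\{\frac{\sigma D}{\sqrt{KR}},\ \frac{L^{1/3}\sigma^{2/3}D^{4/3}}{K^{1/3}R^{2/3}}\right\}+\frac{\xi D}{\sqrt R}.$$

We first give the upper bound. The proof is in Appendix C.

**Theorem 3.** *For every $0<\eta\le1/(3L)$, LESGD satisfies*

$$\mathbb E\operatorname{err}(x_o)\le C\left(\frac{D^2}{\eta KR}+\eta\sigma^2\min\Big\{1,\ \frac1M+\frac1R+\eta KL\Big\}+\eta K\xi^2\right).\tag{5}$$

*If $\sigma\le LD\sqrt{KR}$ and $\xi\le LD$, the step size $\eta=D^2/(3KR\,\mathcal E)$ gives $\mathbb E\operatorname{err}(x_o)\le C\mathcal E$.*

The condition on $\sigma$ only excludes a range in which $\mathcal E$ is already of the order of the initial error bound or larger.

**Remark 1 (The $\sqrt K$ factor).** The extragradient map can expand distances (Gorbunov et al., 2022). Bounding this expansion by a fixed factor per step forces $\eta=O(1/(\sqrt KL))$. We instead bound it by a multiple of the squared extrapolation length $\|x_t^m-z_{t-1}^m\|^2$. The same quantity has a negative sign in the extragradient inequality, so the expansion is absorbed for all $\eta\le1/(3L)$.

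Next we show that no step size does better. The proof is in Appendix D.

**Theorem 4.** *Let $M$ be even, $K\ge2$, $\sigma\le LD\sqrt{KR}$ and $\xi\le LD$. For every $\eta>0$ there is an instance on which LESGD has $\mathbb E\operatorname{err}(x_o)\ge c\,\mathcal E$. The bound $c\,\xi D/\sqrt R$ already holds for noiseless convex-concave problems in the plane.*

In the planar example, the two halves of the clients rotate in opposite directions around a common center. The rotations cancel in $V$. Averaging the two arcs nevertheless pulls the server toward that center, which is not a solution.

Combining these results identifies the best uncorrected method. The proof is in Appendix E.

**Corollary 5.** *Let $M$ be even and $K,R\ge2$. In sufficiently high dimension, the optimal worst-case error of deterministic $1$-uncorrected methods with $\beta_{kk}=0$ is, up to a factor $O(\log(MR))$,*

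$$\min\left\{LD^2,\quad\frac{LD^2}{KR}+\frac{\sigma D}{\sqrt{KR}}+\frac{\xi D}{\sqrt R},\quad\frac{LD^2}{R}+\frac{\sigma D}{\sqrt{MKR}}\right\}.$$

*The three entries are attained by the initial point, LESGD and minibatch extragradient.*

## 6 Conclusion

We showed that the term $\xi D/\sqrt R$ is unavoidable for LESGD. Up to a logarithm, it is unavoidable for every uncorrected local method whenever it is smaller than the minibatch term $LD^2/R$. The remaining ways in which the known LESGD bound exceeds the LSGD bound come from the analysis.

Several questions remain. Theorem 1 loses a logarithm, and we do not know whether its dependence on $\Gamma$ is tight. Its operator is not of saddle type, so for convex-concave problems we prove the barrier only for LESGD. Finally, the theorem covers randomized servers only with sampled clients. A randomized server that meets the same clients repeatedly may be able to learn their drifts and compensate for them.

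## References

- A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- A. Beznosikov, V. Samokhin and A. Gasnikov. Distributed saddle-point problems: Lower bounds, near-optimal and robust algorithms. arXiv:2010.13112, 2020.
- A. Beznosikov, G. Scutari, A. Rogozin and A. Gasnikov. Distributed saddle-point problems under similarity. arXiv:2107.10706, 2021.
- A. Beznosikov, P. Dvurechensky, A. Koloskova, V. Samokhin, S. Stich and A. Gasnikov. Decentralized local stochastic extra-gradient for variational inequalities. *NeurIPS*, 2022.
- Z. Charles and J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*, 2021.
- D. Dvinskikh, K. Novoselov and A. Gasnikov. Federated affine variational inequalities: Exact averaging and complexity limits. arXiv:2611.02598, 2026.
- M. Glasgow, H. Yuan and T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.
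- E. Gorbunov, N. Loizou and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *AISTATS*, 2022.
- A. Juditsky, A. Nemirovski and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 2011.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- Y. Malitsky and M. Tam. Resolvent splitting for sums of monotone operators with minimal lifting. *Math. Program.*, 2023.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- K. Novoselov, Y. Dorn, D. Dvinskikh and A. Gasnikov. Optimal rates for federated variational inequalities under different relaxations of bounded variance assumption. arXiv:2610.12641, 2026.
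- K. K. Patel et al. The limits and potentials of Local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667, 2024.
- E. K. Ryu. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*, 2020.
- J. E. Spingarn. Partial inverse of a monotone operator. *Appl. Math. Optim.*, 1983.
- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- G. Wang and S. Kale. Faster rates for federated variational inequalities. arXiv, February 2026.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- B. Woodworth et al. Is Local SGD better than minibatch SGD? *ICML*, 2020a.
- B. Woodworth, K. K. Patel and N. Srebro. Minibatch vs Local SGD for heterogeneous distributed learning. *NeurIPS*, 2020b.
- Y. Yu. Better approximation and faster algorithm using the proximal average. *NeurIPS*, 2013.

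## Appendix A. Proof of Theorem 1

We start by defining a normalized operator. Let $s=\lceil2\log_2(16R)\rceil$, so that $N=2Rs$. Put

$$\delta=\frac1{4N},\qquad o_i=1-i\delta,\qquad (Ap)_i=\sum_{j\le i}p_j\qquad(i=1,\dots,N).$$

For an integer $d'\ge1$, let

$$\mathcal Q=\Big\{(p,v)\in\mathbb R^N_+\times\mathbb R^{d'}:\ \sum_ip_i+\|v\|\le1\Big\}.$$

Given $(x,y)\in\mathbb R^N\times\mathbb R^{d'}$, let $(p,v)\in\mathcal Q$ solve

$$\langle x-o+Ap,\ p'-p\rangle+\langle v-y,\ v'-v\rangle\ge0\qquad\text{for all }(p',v')\in\mathcal Q.\tag{6}$$

Since $\langle Ap,p\rangle=\frac12\|p\|^2+\frac12(\sum_ip_i)^2$, this VI is strongly monotone and has a unique solution. Define

$$F(x,y)=(-p,v),\qquad F_w=F+(0,8\Gamma w)\quad\text{for unit vectors }w\in\mathbb R^{d'}.$$

We use two lemmas, proved in Appendices A.1 and A.2.

**Lemma 6.** *The operator $F$ is co-coercive, $2$-Lipschitz and bounded by $1$. It has a zero of norm at most $\sqrt N$. If $F(x,y)=(-p,v)$, then $F(x,-y)=(-p,-v)$. There is a point $z^\circ$ with $\|z^\circ\|\le\sqrt N$ such that*

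$$\langle F(z^\circ),(x,y)-z^\circ\rangle\ge\tfrac1{10}\qquad\text{whenever }|x_i|\le\delta/4\text{ for all }i>N/2.$$

**Lemma 7 (Progress in one round).** *Run (3) on $F_w$ with weights satisfying (4). Suppose that every base point $(b,b')$ satisfies*

$$|b_i|\le\delta/4\ \text{ for all }i>n,\qquad|\langle b',w\rangle|\le\delta/4.\tag{7}$$

*Then at every query, $p_i=0$ for all $i>n+s$.*

**Scaling.** Let $U:\mathbb R^N\times\mathbb R^{d'}\to\mathbb R^d$ be a linear isometry whose first $N$ columns are $u_1,\dots,u_N$. Put

$$a=\frac D{\sqrt N},\qquad G=\min\Big\{\frac{La}2,\frac{\xi}{8\Gamma}\Big\},\qquad V_w(z)=G\,U F_w(U^\top z/a).$$

In both parts the vectors $w$ average to zero, so $V(z)=G\,UF(U^\top z/a)$. By Lemma 6 this is an instance with the stated properties. Moreover,

$$\operatorname{err}(\hat x)\ge\frac{Ga}{10}=2\varepsilon_0\qquad\text{if }|\langle\hat x,u_i\rangle|\le a\delta/4\text{ for all }i>N/2.\tag{8}$$

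In the coordinates $U^\top z/a$, a run of (3) on $V_w$ is a run on $F_w$ with all weights multiplied by $G/a$. This preserves (4).

**Part (a).** Take $d'=1$. Give $w=1$ to half of the clients and $w=-1$ to the others. We choose the columns of $U$ as the method runs. Each new column is orthogonal to the earlier columns and to all base points announced so far.

After the announcement of round $r$, choose $u_{(r-1)s+1},\dots,u_{rs}$. Whatever columns are chosen later, the base points of this round have zero coordinates beyond $n=(r-1)s$, including the $y$-coordinate. The coordinates of the entire local run are therefore already determined.

By Lemma 7, all answers have $p_i=0$ for $i>rs$. By the symmetry in Lemma 6, the two groups of clients follow mirror-image runs, so their $y$-components cancel in each average. The server thus receives vectors in $\operatorname{span}(u_1,\dots,u_{rs})$ that do not depend on later choices.

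After round $R$ we have chosen $N/2$ columns. Choose the remaining ones orthogonal to $\hat x$ as well. At most $KR+1$ points have to be avoided, so $d\ge N+KR+2$ suffices. Now (8) applies.

**Part (b).** Split $\mathbb R^d$ into two factors of dimensions $\lceil d/2\rceil$ and $d'=\lfloor d/2\rfloor$. Let $u_1,\dots,u_N$ be a uniformly random orthonormal family in the first factor, and let $U$ identify $\mathbb R^{d'}$ with the second. The population is $V_w$ with $w$ uniform on the sphere.

Consider a simulated run in which round $r$ solves (6) over the face of $\mathcal Q$ where $p_i=0$ for $i>rs$. The answers in this round do not involve $u_i$ for $i>rs$. Hence a base point of round $r$ depends only on $u_1,\dots,u_{(r-1)s}$, the earlier clients and the server's seed.

Condition on these. Each later $u_i$, and the vector $w$ of the current client, is uniform on the unit sphere of a subspace of dimension at least $d/4$. Its inner product with the base point exceeds $a\delta/4$ in absolute value with probability at most $2\exp(-cd/(H^2N^3))$. The same estimate holds for the simulated output and $u_i$, $i>N/2$.

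By a union bound, with probability at least $1/2$, the simulated run satisfies (7) in every round $r$, with $n=(r-1)s$, and its output satisfies the condition in (8). On this event, suppose that the real and simulated runs agree before round $r$. By Lemma 7, all real solutions of (6) in round $r$ lie in the face, so they also solve the restricted problem. Since (3) has a unique solution, the runs agree in round $r$ too. Therefore $\operatorname{err}(\hat x)\ge2\varepsilon_0$ with probability at least $1/2$. Since $\operatorname{err}\ge0$, some fixed $U$ gives expected error at least $\varepsilon_0$. ∎

### A.1 Proof of Lemma 6

Write (6) at two points, test each with the other's solution, and add. With $\Delta$ denoting differences,

$$\langle\Delta F,(\Delta x,\Delta y)\rangle\ge\langle A\Delta p,\Delta p\rangle+\|\Delta v\|^2\ge\tfrac12\|\Delta F\|^2 .$$

This gives co-coercivity and the Lipschitz bound. Boundedness and symmetry follow from the definitions, and $F(o,0)=0$.

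Let $p^\circ_i=1/N$ for $i>N/2$ and $p_i^\circ=0$ otherwise. Put $x^\circ=o-Ap^\circ$ and $z^\circ=(x^\circ,0)$. Then $(p^\circ,0)$ solves (6) at $z^\circ$, and $1/4\le x_i^\circ\le1$ for all $i$. Hence

$$\langle F(z^\circ),(x,y)-z^\circ\rangle=\frac1N\sum_{i>N/2}(x_i^\circ-x_i)\ge\frac{1-\delta}8\ge\frac1{10}.\qquad∎$$

### A.2 Proof of Lemma 7

Let $\nu\ge0$ be the multiplier of the budget constraint in (6). The optimality conditions give

$$x_i+(Ap)_i+\nu\ge o_i,\ \text{ with equality if }p_i>0,\qquad\text{and}\qquad\|y\|\le1+\nu .\tag{9}$$

Let $P_i\le1$ be the largest value of $p_i$ over all queries of the round. Consider one query $(x,y)$, and let $B=\sum_j|\beta_{kj}|$ be its total absolute weight. By (3), (4) and (7),

$$|x_i|\le BP_i+\frac\delta4\quad(i>n),\qquad\|y\|\ge8\Gamma\Big|\sum_j\beta_{kj}\Big|-B-\frac\delta4\ge7B-\frac\delta4 .\tag{10}$$

Suppose that $p_{i+1}>0$ at this query for some $i>n$. Equality in (9) gives

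$$\nu\le o_{i+1}-x_{i+1}\le1+B-\frac{3\delta}4 .$$

Hence $7B-\delta/4\le\|y\|\le2+B-3\delta/4$, which forces $B\le1/3$.

Next subtract the inequality (9) at index $i$ from the equality at index $i+1$. By (10),

$$p_{i+1}\le x_i-x_{i+1}-\delta\le\frac{P_i+P_{i+1}}3-\frac\delta2 .$$

If $P_{i+1}>0$, apply this at a query attaining $P_{i+1}$. We obtain

$$P_{i+1}\le\Big(\frac{P_i}2-\frac{3\delta}4\Big)_+\qquad(i>n).$$

Since $s\ge8$, we have $2^s\ge16R\cdot2^{s/2}\ge16Rs=2/\delta$. Starting from $P_{n+1}\le1$, the recursion therefore gives $P_i=0$ for all $i>n+s$. ∎

## Appendix B. Proof of Proposition 2

Write $J_m=(I+\lambda V_m)^{-1}$ and $W_m=V_m-V$. Let $\operatorname{avg}$ denote the average over clients.

**Part (a).** Let $V_m=\nabla f_m$, $f=\operatorname{avg}f_m$, and

$$f^\lambda(z)=\operatorname{avg}\min_y\Big\{f_m(y)+\frac{\|y-z\|^2}{2\lambda}\Big\}.$$

This function is convex, $1/\lambda$-smooth and at most $f$. Its gradient $\operatorname{avg}V_m(J_mz)$ costs one $1$-uncorrected round. After $R-1$ steps, the accelerated gradient method (Tseng, 2008; Beck and Teboulle, 2009) returns $z$ with

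$$f^\lambda(z)\le f^\lambda(u)+\frac{2\|u\|^2}{\lambda R^2}\qquad\text{for all }u.$$

In the last round, compute $y_m=J_mz$ and output their average $\bar y$. By convexity,

$$f^\lambda(z)\ge f(\bar y)+\operatorname{avg}\Big[\langle W_m(\bar y),y_m-\bar y\rangle+\frac{\|y_m-\bar y\|^2}{2\lambda}\Big]\ge f(\bar y)-\frac{\lambda\xi^2}2 .$$

Since $\langle V(u),\bar y-u\rangle\le f(\bar y)-f(u)$, the choice $\lambda=2D/(\xi R)$ proves the claim.

**Part (b).** Start from $z=0$ and $w_m=0$, and iterate

$$y_m=J_m(z+\lambda w_m),\qquad z^+=\operatorname{avg}y_m,\qquad w_m^+=w_m-(y_m-z^+)/\lambda .$$

Then $\operatorname{avg}w_m=0$ throughout, and $V_m(y_m)=w_m^++(z-z^+)/\lambda$. Substituting into $\operatorname{avg}\langle V_m(y_m)-V_m(u),y_m-u\rangle\ge0$ gives

$$\langle V(u),z^+-u\rangle\le\frac1\lambda\langle z-z^+,z^+-u\rangle+\lambda\operatorname{avg}\langle w_m-w_m^+,w_m^+-W_m(u)\rangle .$$

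The right side is at most the decrease in $\frac1{2\lambda}\|z-u\|^2+\frac\lambda2\operatorname{avg}\|w_m-W_m(u)\|^2$. The mean of the $R$ new server iterates therefore has error at most $(D^2/\lambda+\lambda\xi^2)/(2R)$. Take $\lambda=D/\xi$. ∎

## Appendix C. Proof of Theorem 3

We work in $(\mathbb R^d)^M$ with inner product $\frac1M\sum_m\langle x^m,y^m\rangle$, and identify $u\in\mathbb R^d$ with $(u,\dots,u)$. Write $\bar x$ for the average of $\mathbf x$, and put

$$\mathbf x^\perp=\mathbf x-\bar x,\qquad\mathbf V(\mathbf x)=(V_m(x^m))_m,\qquad\mathbf W(u)=\mathbf V(u)^\perp,\qquad\lambda=\eta K.$$

The map $\mathbf W$ is $L$-Lipschitz and bounded by $\xi$. Let $\mathbf g_t$ and $\mathbf h_t$ be the oracle answers at $\mathbf z_{t-1}$ and $\mathbf x_t$. LESGD reads

$$\mathbf x_t=\Pi_t(\mathbf z_{t-1}-\eta\mathbf g_t),\qquad\mathbf z_t=\Pi_t(\mathbf z_{t-1}-\eta\mathbf h_t),$$

where $\Pi_t$ is the averaging projection if $K$ divides $t$, and the identity otherwise.

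We collect four basic facts. First, suppose $x=\Pi(z-\eta g)$ and $z^+=\Pi(z-\eta h)$ for an orthogonal projection $\Pi$. For $u$ in its range, $\eta\langle h,x-u\rangle=\langle z-z^+,x-u\rangle$. Expanding and using $\|x-z^+\|\le\eta\|h-g\|$ gives

$$2\eta\langle h,x-u\rangle\le\|z-u\|^2-\|z^+-u\|^2-\|x-z\|^2+\eta^2\|h-g\|^2 .\tag{11}$$

Second, by monotonicity,

$$\langle\mathbf V(\mathbf x),\mathbf x-u\rangle\ge\langle V(u),\bar x-u\rangle+\langle\mathbf W(u),\mathbf x^\perp\rangle .\tag{12}$$

Third, with $e_t=\mathbb E\|\mathbf x_t-\mathbf z_{t-1}\|^2$,

$$\mathbb E\|\mathbf h_t-\mathbf g_t\|^2\le3L^2e_t+6\sigma^2,\qquad\mathbb E\|\bar h_t-\bar g_t\|^2\le3L^2e_t+6\sigma^2/M .\tag{13}$$

Fourth, the oracle errors are martingale differences, so

$$\mathbb E\sup_{\|u\|\le D}\frac1T\sum_t\langle\mathbf V(\mathbf x_t)-\mathbf h_t,\mathbf x_t-u\rangle\le\frac{\sigma D}{\sqrt{MT}}\le\frac{D^2}{2\eta T}+\frac{\eta\sigma^2}{2M}.\tag{14}$$

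The same holds with $\bar x_t-u$ in place of $\mathbf x_t-u$.

The next two lemmas, proved in Appendices C.1 and C.2, together give (5).

**Lemma 8.** *If $\eta\le1/(3L)$, then $\mathbb E\operatorname{err}(x_o)\le\frac{D^2}{\eta T}+7\eta\sigma^2+8\lambda\xi^2$.*

**Lemma 9.** *If in addition $\lambda L\le1/2$, then*

$$\mathbb E\operatorname{err}(x_o)\le C\Big(\frac{D^2}{\eta T}+\eta\sigma^2\Big(\frac1M+\frac1R+\lambda L\Big)+\lambda\xi^2\Big).$$

Now let $\eta=D^2/(3KR\mathcal E)$. Since $\mathcal E\ge LD^2/(KR)$, we have $\eta\le1/(3L)$. Since $\mathcal E\le4LD^2$, we have $1/R\le12\lambda L$. The first term of (5) equals $3\mathcal E$. By the definition of $\mathcal E$, each of $\eta\sigma^2/M$, $\eta\sigma^2\min\{1,\lambda L\}$ and $\lambda\xi^2$ is at most $\mathcal E$. ∎

### C.1 Proof of Lemma 8

For round $r$, with the maximum and the sum taken over its $K$ steps, let

$$\Delta_r^2=\max_t\mathbb E\|\mathbf x_t^\perp\|^2,\qquad Q_r=\eta^2\sum_t\mathbb E\|\mathbf h_t-\mathbf g_t\|^2 .$$

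Taking $u=\bar x_t$ in (12) gives $\mathbb E\langle\mathbf h_t,\mathbf x_t^\perp\rangle\ge-\xi\Delta_r$. At a step without synchronization, apply (11) to the $\perp$-components with $u=0$:

$$\mathbb E\|\mathbf z_t^\perp\|^2+\mathbb E\|\mathbf x_t^\perp-\mathbf z_{t-1}^\perp\|^2\le\mathbb E\|\mathbf z_{t-1}^\perp\|^2+2\eta\xi\Delta_r+\eta^2\mathbb E\|\mathbf h_t-\mathbf g_t\|^2 .$$

The round starts with $\mathbf z^\perp=0$, so each term on the left is at most $2\lambda\xi\Delta_r+Q_r$. At the synchronization step, $\mathbf x_t^\perp=0$. Hence $\Delta_r^2\le4(2\lambda\xi\Delta_r+Q_r)$. By Young's inequality,

$$\Delta_r^2\le64\lambda^2\xi^2+8Q_r,\qquad2\lambda\xi\Delta_r\le16\lambda^2\xi^2+Q_r .$$

Now sum (11) for the full iterates, and use (12) and (14):

$$\begin{aligned}2\eta T\,\mathbb E\operatorname{err}(x_o)&\le2D^2+\frac{\eta^2\sigma^2T}M-\sum_te_t+\sum_r(Q_r+2\lambda\xi\Delta_r)\\&\le2D^2+13\eta^2\sigma^2T+16R\lambda^2\xi^2+(6\eta^2L^2-1)\sum_te_t .\end{aligned}$$

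The second line uses (13). Its last term is nonpositive. ∎

### C.2 Proof of Lemma 9

Write $\|\cdot\|_2=(\mathbb E\|\cdot\|^2)^{1/2}$ and $\rho=\eta\sigma\sqrt K$. In each round, let $\hat{\mathbf x}_t,\hat{\mathbf z}_t$ be the noiseless iterates from the same starting point. Every iterate is the starting point minus $\eta$ times a sum of at most $K$ answers, possibly averaged. Let $\mathbf n_t$ be the contribution of the oracle errors in these answers to $\mathbf x_t$. It has mean zero given the earlier rounds, and $\|\mathbf n_t\|_2\le\rho$.

The largest $\|\cdot\|_2$-distance $\alpha$ between an iterate of the round and its noiseless version satisfies $\alpha\le\rho+\lambda L\alpha$. Thus $\alpha\le2\rho$. Since $\|\mathbf V(\mathbf x)^\perp\|\le\xi+L\|\mathbf x^\perp\|$, the same argument bounds the $\perp$-component of every noiseless iterate by $2\lambda\xi$. Therefore

$$\|\mathbf x_t^\perp\|_2,\ \|\mathbf z_t^\perp\|_2\le\Delta:=2\rho+2\lambda\xi,\qquad\|\mathbf x_t^\perp-\mathbf n_t^\perp\|_2\le2\lambda(\xi+L\rho).\tag{15}$$

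Following Wang and Kale, we apply (11) to the averaged iterates. By (12) and Lipschitz continuity,

$$\langle\mathbf V(\mathbf x),\bar x-u\rangle\ge\langle V(u),\bar x-u\rangle-\langle\mathbf W(\bar x)-\mathbf W(u),\mathbf x^\perp\rangle-L\|\mathbf x^\perp\|^2 .$$

Also $e_t\le\mathbb E\|\bar x_t-\bar z_{t-1}\|^2+4\Delta^2$. Summing (11) and using (13), (14) and $\eta L\le1/3$, we obtain

$$\mathbb E\operatorname{err}(x_o)\le\frac{D^2}{\eta T}+\frac{4\eta\sigma^2}M+3L\Delta^2+\mathbb E\sup_{\|u\|\le D}\frac1T\sum_t\langle\mathbf W(\bar x_t)-\mathbf W(u),\mathbf x_t^\perp\rangle .$$

By (15), replacing $\mathbf x_t^\perp$ with $\mathbf n_t^\perp$ in the last term costs at most $4\lambda\xi(\xi+L\rho)$. The client average of $\hat{\mathbf x}_t$ is determined by the earlier rounds, and its $\|\cdot\|_2$-distance from $\bar x_t$ is at most $2\rho$. Hence

$$\mathbb E\langle\mathbf W(\bar x_t),\mathbf n_t^\perp\rangle\le2L\rho^2.$$

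The vectors $\mathbf n_t$ from different rounds are uncorrelated, so the terms containing $\mathbf W(u)$ contribute at most $\xi\|\frac1T\sum_t\mathbf n_t\|_2\le\xi\rho/\sqrt R$. The lemma now follows from $\lambda L\le1/2$ and

$$L\rho^2=\eta\sigma^2\lambda L,\qquad2\lambda L\xi\rho\le\lambda\xi^2+L\rho^2,\qquad\frac{2\xi\rho}{\sqrt R}\le\lambda\xi^2+\frac{\eta\sigma^2}R.\qquad∎$$

## Appendix D. Proof of Theorem 4

It suffices to give an instance for each of the four terms of $\mathcal E$.

The first two terms are known. Novoselov et al. (2026, equation (2)) consider homogeneous affine instances with a zero within distance $R_0$ of the start. They show that every algorithm has worst-case expected gap

$$\Omega\Big(\min\Big\{LR_0^2,\ \frac{LR_0^2}{KR}+\frac{\sigma R_0}{\sqrt{MKR}}\Big\}\Big)$$

over the ball of radius $R_0$ around that zero. For $R_0=D/2$, this ball is contained in ours.

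For the other two terms, let $\varepsilon\le LD^2$ be a positive target, to be specified, and put $\lambda=\eta K$.

**Small steps.** Suppose $\eta T\le D^2/\varepsilon$. Give all clients the exact operator $V(u,v)=(\mu(u-D),0)$, with $\mu=\varepsilon/(2D^2)$. The first coordinate of $x_t^m$ is at most $D-(1-\eta\mu)^TD\le D/2$. Testing at $(3D/4,0)$ gives $\operatorname{err}(x_o)\ge\mu D^2/16=\varepsilon/32$.

From now on assume $\eta T>D^2/\varepsilon$, and put $\mu=1/(128\eta T)\le L/128$. Both remaining instances use the following lemma, proved in Appendix D.1.

**Lemma 10.** *Suppose that at every query $(u,v)$ of LESGD, the first coordinate of the answer is $\mu u-\phi$ with $0\le\phi\le\Phi$. Then:*

*(a) Every query has $|u|\le2\eta T\Phi$. For a given query, this needs the hypothesis only at earlier queries.*

*(b) Suppose also that $\mathbb E\phi\ge\Phi\,(t\bmod K)/(4K)$ at each $x_t^m$, that $\Phi\ge\varepsilon/(32D)$, and that $V(u,0)=(\mu u,0)$ for $0\le u\le D$. Then $\mathbb E\operatorname{err}(x_o)\ge c\varepsilon$.*

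**The heterogeneity term.** Let

$$\varepsilon=\frac{\xi D}{4\sqrt R},\qquad\gamma=\frac1{3\lambda\sqrt R},\qquad\theta=\frac\xi{4\gamma}.$$

Our assumption on $\eta$ says $\lambda>4D/(\xi\sqrt R)$. Hence $\mu\le\gamma\le L/12$ and $\theta\ge3D$.

Let $\psi$ be the odd function whose derivative is $1$ on $[0,\theta]$, decreases linearly to $0$ on $[\theta,2\theta]$, and vanishes afterwards. Let $h(u)=2\gamma(|u|-\theta)_+^2$. The two halves of the clients receive the exact operators $V_\pm=(\partial_uf_\pm,-\partial_vf_\pm)$, where

$$f_\pm(u,v)=\frac\mu2u^2+h(u)-h(v)\pm\gamma\,(2\theta-\psi(u))\,\psi(v).$$

We have $|\psi|\le3\theta/2$ and $|\psi''|\le1/\theta$, and $\psi''$ vanishes on $(-\theta,\theta)$. The pure second derivatives of the product term are thus at most $3.5\gamma$ in absolute value. Wherever one is nonzero, the corresponding $h''$ equals $4\gamma$. Therefore $f_\pm$ is convex-concave, and $V_\pm$ is monotone and $10\gamma$-Lipschitz. Also $\|V_\pm-V\|\le4\gamma\theta=\xi$ and $V(0)=0$.

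On the square $[-\theta,\theta]^2$,

$$V_\pm(u,v)=\big(\mu u\mp\gamma v,\ \mp\gamma(2\theta-u)\big).$$

The two groups follow mirror-image trajectories, so $v=0$ after each synchronization.

We show by induction that all queries stay in the square. If the earlier ones do, the second coordinates of $x_t^m$ and $z_t^m$ satisfy

$$\eta k\gamma\theta\le\pm v\le3\eta k\gamma\theta\le\theta,\qquad k=t\bmod K,$$

with the sign of the client's group. Thus $\phi=\gamma|v|$ lies in $[\Phi k/(3K),\Phi]$, where $\Phi=3\lambda\gamma^2\theta=\varepsilon/D$. Lemma 10(a) gives $|u|\le2\eta T\Phi=2\theta/3$, which completes the induction. Lemma 10(b) now gives the bound $c\,\xi D/\sqrt R$.

**The noise term.** Let $\varepsilon$ be the third term of $\mathcal E$. Put $\ell=\frac14\min\{L,1/\lambda\}$ and $\rho=\eta\sigma\sqrt K$. All clients have

$$V(u,v)=\big(\mu u-\sqrt{\mu\ell}\,\min\{|v|,\rho\},\ \ell v\big),$$

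and the oracle adds $\mathcal N(0,\sigma^2)$ noise to the second coordinate. This operator is $L$-Lipschitz and vanishes at the origin. It is monotone because $\mu a^2+\ell b^2\ge\sqrt{\mu\ell}\,|ab|$ for all real $a,b$.

The second coordinate $v$ of $x_t^m$ is a centered Gaussian. With $k=t\bmod K$, it contains $k$ independent noise variables from the current round. Each has a coefficient of absolute value at least $\eta(1-\eta\ell)^K\ge3\eta/4$. The standard deviation of $v$ is therefore at least $3\rho k/(4K)$.

The absolute value of a standard Gaussian has median greater than $2/3$. Hence $|v|\ge\rho k/(2K)$ with probability at least $1/2$. This gives $\mathbb E\phi\ge\Phi k/(4K)$ with $\Phi=\sqrt{\mu\ell}\,\rho$. Finally, since $\lambda>D^2/(R\varepsilon)$,

$$\Phi^2=\frac{\sigma^2\min\{1,\lambda L\}}{512KR}\ge\frac1{512}\min\Big\{\frac{\sigma^2}{KR},\ \frac{L\sigma^2D^2}{KR^2\varepsilon}\Big\}\ge\frac{\varepsilon^2}{512D^2}.$$

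Lemma 10(b) applies. ∎

### D.1 Proof of Lemma 10

The first coordinate of a query is $\eta$ times a sum of at most $T$ terms. Each term is an earlier value of $\phi-\mu u$, or an average of such values. By induction, each term is at most $\Phi+2\mu\eta T\Phi\le2\Phi$ in absolute value. This proves (a), and shows that $|\mu u|\le\Phi/64$ at all queries.

Under the hypotheses of (b), the expected first coordinate of $\bar x_t$ is at least

$$\frac{\eta\Phi}4\sum_{i<t}\frac{i\bmod K}K-\frac{\eta T\Phi}{64}.$$

For $K\ge2$,

$$\sum_{i=1}^T(T-i)\frac{i\bmod K}K=\frac{R(R-1)K(K-1)}4+\frac{R(K^2-1)}6\ge\frac{T^2}8 .$$

Hence the expected first coordinate of $x_o$ is at least $\eta T\Phi/64$. Test at $(u_0,0)$, where $u_0=D/4096\le\eta T\Phi/128$:

$$\mathbb E\operatorname{err}(x_o)\ge\mu u_0\Big(\frac{\eta T\Phi}{64}-u_0\Big)\ge\frac{u_0\Phi}{128^2}\ge c\varepsilon.\qquad∎$$

## Appendix E. Proof of Corollary 5

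For the upper bound, the origin gives the first entry. Lemma 8, with $\lfloor K/2\rfloor$ local steps and $\lfloor R/2\rfloor$ synchronizations, gives the second. Stochastic extragradient with $n$ steps and noise variance $\tau^2$ has error $O(LD^2/n+\tau D/\sqrt n)$ (Juditsky et al., 2011). Letting all clients query the same point gives $n=\lfloor R/2\rfloor$ and $\tau^2=\sigma^2/(MK)$, and hence the third entry. All three methods use nonnegative weights.

For the lower bound, let $r(\xi)$ be the expression in the corollary. Novoselov et al. (2026, Theorem 4.2 with $\rho=1$) show that, in sufficiently high dimension, every algorithm has error $\Omega(r(0)/\log(2M))$ on some homogeneous instance. Comparing the entries of the minimum gives

$$r(\xi)\le2\,r(0)+\min\Big\{\frac{LD^2}R,\ \frac{\xi D}{\sqrt R}\Big\}.$$

Theorem 1(a) supplies the last term, up to a factor $O(\log R)$. ∎
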